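\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\wh}{\widehat}
\newcommand{\td}{\widetilde{\delta}}

\title{A Short Proof of the Generalization Error Bound for\\
Spectral Pruning of Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral pruning compresses a recurrent neural network (RNN) by keeping some
hidden nodes and reconstructing the others from them. Furuya et al.\ bounded
the generalization error of the compressed RNN in terms of the degrees of
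freedom of the hidden state. Their proof depends on Dudley's entropy integral
and, through a sampling theorem of Bach, on an operator Bernstein inequality.
We give a short proof that needs neither. The sampling estimate is proved from
scratch, by expanding a matrix exponential and comparing each term with a
product of Bernoulli variables. The only result from the literature used
without proof is the textbook Rademacher generalization bound. We recover the
theorem with all its explicit constants, and its variance term improves from
$(m^\sharp)^{5/4}/\sqrt n$ to $m^\sharp/\sqrt n$, where $m^\sharp$ is the
compressed width and $n$ is the sample size.
\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) applies the same hidden layer at every time
step, so each hidden node that can be removed saves work throughout the
sequence. The error caused by removing it is also fed back at every step, and
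a guarantee for RNN pruning has to control this feedback.

Furuya et al.\ \cite{Furuya} gave such a guarantee for \emph{spectral
pruning}, a method that Suzuki et al.\ \cite{Suzuki} introduced for
feedforward networks. Their main theorem (Theorem~4.8 in \cite{Furuya}, with
exact form Theorem~F.1) bounds the generalization error of the compressed RNN
by the training error of the original RNN, a bias term and a variance term.
The bias term comes from Proposition~1 of Bach \cite{Bach}, which rests on a
Bernstein inequality for operators with intrinsic dimension. The variance term
comes from the Ledoux--Talagrand contraction inequality, Dudley's integral and
covering numbers for five groups of parameters.

In this paper, we prove the same theorem by elementary means. We view pruning
as the insertion of one matrix $A$ after each hidden state. All that is needed
of $A$ follows from a lower bound on the smallest eigenvalue of a random
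matrix and from the second moment of a binomial variable. We obtain the
eigenvalue bound from the triangle inequality, applied to the exponential
series. For the variance term, we use a contraction argument directly in the
space of weights. The recurrence is unrolled only once.

The paper contributes the following:
\begin{itemize}
\item A direct proof of the sampling estimate, under the same condition on the
width as in \cite{Bach,Furuya}, with no appeal to matrix concentration or
trace inequalities (Proposition~\ref{prop:sampling} and Lemma~\ref{lem:words}).
\item A proof of the main theorem of \cite{Furuya} in its exact form, with no
covering numbers or chaining (Theorems~\ref{thm:main} and~\ref{thm:exact}).
\end{itemize}

\section{Related Works}

The algorithm and the decomposition into bias and variance are due to
\cite{Suzuki,Furuya}, as is the use of Markov's inequality to control the
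compressed weights. Reducing a reconstruction error to an eigenvalue bound for
a normalized sample covariance is standard in the study of leverage score
sampling \cite{Bach,Rudi,Musco}, and we make the same reduction.

Those works obtain the eigenvalue bound from Bernstein inequalities with
intrinsic dimension (see \cite{Minsker} and Chapter~7 in \cite{Tropp}), whose
usual proofs use Lieb's concavity theorem. The ordinary matrix Chernoff bound
is not a substitute, since it requires the logarithm of the original width in
place of the logarithm of the degrees of freedom. Our argument starts instead
from the mean-square decay of a product of independent contractions, which is
familiar from the randomized Kaczmarz method \cite{SV}; see \cite{HNTW} for
general random products. We do not know of an earlier use of the Bernoulli
comparison that transfers this decay from products to sums.

Generalization bounds for RNNs are derived in \cite{Chen,Furuya,Cheng} from
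Lipschitz continuity in the weights together with covering numbers. We keep
the Lipschitz estimate and combine it with Maurer's vector contraction
argument \cite{Maurer}, which extends a method of Meir and Zhang \cite{MZ}.
Lemma~\ref{lem:contraction} is a consequence of Maurer's inequality, and we
reproduce his short argument in the case we need.

\section{Pruning Algorithm}\label{sec:algorithm}

We recall the construction in \cite{Furuya}. The training data
$(X^i_T,Y^i_T)$, $i=1,\dots,n$, are independent copies of a pair of sequences
$X_T=(x_t)_{t=1}^T$ in $\R^{d_x}$ and $Y_T=(y_t)_{t=1}^T$ in $\R^{d_y}$. The
trained RNN, which may depend on these data, is
\[
\wh f_t=\wh W^o\wh h_t+\wh b^o,\qquad
\wh h_t=\sigma(\wh W^h\wh h_{t-1}+\wh W^ix_t+\wh b^{hi})\in\R^m .
\]
The activation $\sigma$ acts coordinatewise, and all hidden states in this
paper are zero at time $0$. As in \cite{Furuya}, the compressed width is a
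fixed integer $1\le m^\sharp\le m$. We abbreviate $k:=m^\sharp$. We write
$\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\preceq$ for the semidefinite order. If $g^i_t$ is the
value of $g$ on the $i$-th sample at time $t$, then
$\|g\|_{n,T}^2:=\frac1{nT}\sum_{i,t}\|g^i_t\|^2$.

\medskip
\textbf{(i) Leverage scores.} For $\lambda>0$ and $v\in[m]:=\{1,\dots,m\}$, put
\[
\wh\Sigma:=\frac1{nT}\sum_{i,t}\wh h^i_t(\wh h^i_t)^\top,\qquad
Q:=\wh\Sigma(\wh\Sigma+\lambda I)^{-1},\qquad
N:=\Tr\,Q,\qquad q_v:=\frac{Q_{vv}}N .
\]
Here $\wh\Sigma\ne0$ is understood, so that the distribution $q$ is defined.
The number $N=\wh N(\lambda)$ is the \emph{degrees of freedom}. Fix
$\td\in(0,1/2)$, and choose any $\lambda$, possibly depending on the data,
such that
\begin{equation}\label{eq:width}
k\ge5N\log(16N/\td).
\end{equation}

\textbf{(ii) Reconstruction matrix.} Given the data, draw
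$J=(v_1,\dots,v_k)$ with independent entries of law $q$. Let
$F\in\R^{k\times m}$ have rows $e_{v_1}^\top,\dots,e_{v_k}^\top$, where $e_v$
is the $v$-th standard basis vector, and set
\begin{equation}\label{eq:ridge}
\wh A_J:=\wh\Sigma F^\top(F\wh\Sigma F^\top+I_\tau)^{-1},\qquad
I_\tau:=\lambda k\,\mathrm{diag}(q_{v_1},\dots,q_{v_k}).
\end{equation}
Repeated indices are kept, as in \cite{Bach,Suzuki}.

\medskip
\textbf{(iii) Compressed RNN.} The network $f^\sharp_J$ is
\[
f^\sharp_{J,t}=\wh W^o\wh A_Jh^\sharp_t+\wh b^o,\qquad
h^\sharp_t=\sigma\big(F\wh W^h\wh A_Jh^\sharp_{t-1}
+F\wh W^ix_t+F\wh b^{hi}\big)\in\R^k .
\]

\begin{rem}\label{rem:insert}
For any $A\in\R^{m\times m}$, define a network $f^A$ by
\[
f^A_t=\wh W^oAh^A_t+\wh b^o,\qquad
h^A_t=\sigma(\wh W^hAh^A_{t-1}+\wh W^ix_t+\wh b^{hi})\in\R^m .
\]
Take $A=\wh A_JF$. Since $\sigma(Fz)=F\sigma(z)$, induction on $t$ gives
$h^\sharp_t=Fh^A_t$. Hence $f^\sharp_J=f^A$, and this $A$ has at most $k$
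nonzero columns.
\end{rem}

\section{Generalization Error Bounds for Compressed RNNs}

Subsection~\ref{sec:general} bounds the errors of $f^A$ for a general matrix
$A$. Subsection~\ref{sec:spectral} shows that these bounds apply to the matrix
produced by spectral pruning.

\subsection{Error bounds for a general reconstruction}\label{sec:general}

Let $\psi:\R\times\R\to[0,\infty)$ be a loss function. For an output
coordinate $j\in[d_y]$, the training and generalization errors are
\[
\wh\Psi_j(f):=\frac1{nT}\sum_{i,t}\psi\big(y^i_{t,j},f_t(X^i_t)_j\big),\qquad
\Psi_j(f):=\E\,\frac1T\sum_t\psi\big(y_{t,j},f_t(X_t)_j\big),
\]
where $X_t=(x_1,\dots,x_t)$ and the expectation is over a fresh sample. Our
hypotheses are Assumptions 4.1, 4.4 and 4.7 in \cite{Furuya}.

\begin{ass}\label{ass}
The following hold with deterministic constants.
\textbf{(i)} $\|x_t\|\le R_x$, and $\sigma$ is $\rho_\sigma$-Lipschitz with
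$\sigma(0)=0$.
\textbf{(ii)} $\psi(y_{t,j},0)\le R_y$, and $\psi$ is $\rho_\psi$-Lipschitz in
its second argument.
\textbf{(iii)} $\|\wh W^o\|_F\le\wh R_o$, $\|\wh W^h\|_F\le\wh R_h$,
$\|\wh W^i\|_F\le\wh R_i$, $\|\wh b^{hi}\|\le\wh R^b_{hi}$ and
$\|\wh b^o\|\le\wh R^b_o$.
\end{ass}

Let $\kappa>0$ be a constant, which will bound $\|A\|$. With the convention
$0^0=1$, put
\begin{equation}\label{eq:constants}
\begin{gathered}
a:=\kappa\rho_\sigma\wh R_h,\qquad K:=\kappa\rho_\sigma\wh R_o,\qquad
\beta:=\wh R_iR_x+\wh R^b_{hi},\\
S_t:=\sum_{l=0}^{t-1}a^l,\qquad S'_t:=\sum_{l=0}^{t-1}l\,a^l,\qquad
R_{\infty,t}:=K\beta S_t+\wh R^b_o .
\end{gathered}
\end{equation}

\begin{prop}\label{prop:bias}
Under Assumption~\ref{ass}, suppose that
\begin{equation}\label{eq:good}
\|A\|\le\kappa\qquad\text{and}\qquad
(I-A)\wh\Sigma(I-A)^\top\preceq4\lambda I .
\end{equation}
Then $\|\wh f-f^A\|_{n,T}\le2\wh R_oS_T\sqrt\lambda$.
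\end{prop}

Appendix~\ref{app:bias} proves this by treating the reconstruction error as an
extra input to the recurrence.

A scalar-output RNN of width $k$ has five groups of parameters. Their
dimensions $p_s$ and their Lipschitz constants $L_{s,t}$ at time $t$ turn out
to be
\begin{equation}\label{eq:table}
\begin{array}{c|ccccc}
s&1&2&3&4&5\\\hline
p_s&k&k^2&kd_x&k&1\\
L_{s,t}&K\beta S_t&K\beta S'_t&K\wh R_iR_xS_t&K\wh R^b_{hi}S_t&\wh R^b_o
\end{array}
\end{equation}
We set $C_t:=\sum_{s=1}^5\sqrt{p_s}\,L_{s,t}$.

\begin{prop}\label{prop:variance}
Under Assumption~\ref{ass}, fix $j\in[d_y]$ and $\kappa,\delta>0$. With
probability at least $1-e^{-\delta}$ over the data, every $A$ with
$\|A\|\le\kappa$ and at most $k$ nonzero columns satisfies
\[
\Psi_j(f^A)-\wh\Psi_j(f^A)\le
\frac1{\sqrt n}\bigg\{\frac{6\rho_\psi}T\sum_{t=1}^TC_t
+\sqrt{\frac\delta2}\,(\rho_\psi R_{\infty,T}+R_y)\bigg\}.
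\]
\end{prop}

The proof, in Appendix~\ref{app:variance}, replaces the loss by a random linear
function of the weights, whose supremum over a product of balls is explicit.

\subsection{Error bound for spectral pruning}\label{sec:spectral}

The next proposition takes the place of Bach's theorem. It is proved in
Appendix~\ref{app:sampling}.

\begin{prop}\label{prop:sampling}
Fix the data, $\kappa>0$, and $\lambda$ satisfying \eqref{eq:width}. Then
$A=\wh A_JF$ satisfies \eqref{eq:good} with probability at least
$1-\td/12-3m/\kappa^2$ over $J$.
\end{prop}

The three propositions together give the main theorem.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, fix $j\in[d_y]$, $\delta\ge\log2$ and
$\td\in(0,1/2)$. Construct $f^\sharp_J$ as in Section~\ref{sec:algorithm} from
any $\lambda$ satisfying \eqref{eq:width}. With probability greater than
$(1-2e^{-\delta})\td$,
\[
\Psi_j(f^\sharp_J)-\wh\Psi_j(\wh f)\lesssim
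\sqrt\lambda+\frac{m^\sharp}{\sqrt n}.
\]
\end{thm}

The constant hidden in $\lesssim$ does not depend on $\lambda$, $m^\sharp$ or
$n$, so this implies Theorem~4.8 in \cite{Furuya}. Appendix~\ref{app:main}
states the exact bound and derives from it the explicit inequality of
Theorem~F.1 in \cite{Furuya}. Appendix~\ref{app:remarks} comments on the
probability and on repeated nodes.

\section*{Future Work}

As in \cite{Furuya}, the constants contain powers of $\sqrt m$ whose exponents
grow with $T$. In our proof, $m$ enters the error bound only through the
estimate of $\|A\|$. A selection rule that achieves \eqref{eq:good} with a
smaller $\kappa$ would therefore improve both the bias and the variance.

\appendix
\part*{Appendix}

\section{Proof of Proposition \ref{prop:bias}}\label{app:bias}

All our estimates on the recurrence come from one lemma.

\begin{lem}\label{lem:stability}
Let $h_t=\sigma(Vh_{t-1}+u_t)$ and $h'_t=\sigma(Vh'_{t-1}+u'_t)$, where
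$h_0=h'_0=0$ and $\rho_\sigma\|V\|\le a$. Then
\[
\|h_t-h'_t\|\le\rho_\sigma\sum_{l=0}^{t-1}a^l\|u_{t-l}-u'_{t-l}\|.
\]
\end{lem}

\begin{proof}
Iterate $\|h_t-h'_t\|\le a\|h_{t-1}-h'_{t-1}\|+\rho_\sigma\|u_t-u'_t\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Put $r_t:=(I-A)\wh h_t$, with $r_t:=0$ for $t\le0$. Both $h^A_t$ and $\wh h_t$
follow the recurrence with $V=\wh W^hA$, and their inputs differ by
$\wh W^hr_{t-1}$. Since
$\wh f_t-f^A_t=\wh W^or_t+\wh W^oA(\wh h_t-h^A_t)$,
Lemma~\ref{lem:stability} gives
\[
\|\wh f_t-f^A_t\|\le\|\wh W^or_t\|
+K\sum_{l=1}^{T-1}a^{l-1}\|\wh W^hr_{t-l}\|.
\]
By \eqref{eq:good}, any matrix $W$ with $m$ columns satisfies
\[
\|Wr\|_{n,T}^2=\Tr\big[W(I-A)\wh\Sigma(I-A)^\top W^\top\big]
\le4\lambda\|W\|_F^2 .
\]
Delaying a sequence in time does not increase $\|\cdot\|_{n,T}$. The triangle
inequality and $K\wh R_h=a\wh R_o$ therefore yield
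\[
\|\wh f-f^A\|_{n,T}\le
2\sqrt\lambda\Big(\wh R_o+K\wh R_h\sum_{l=1}^{T-1}a^{l-1}\Big)
=2\wh R_oS_T\sqrt\lambda.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:variance}}\label{app:variance}

Let $\Theta$ be the product of the closed Euclidean unit balls in
$\R^{p_1},\dots,\R^{p_5}$, and let $\epsilon_1,\dots,\epsilon_n$ be
independent uniform signs. We use the standard Rademacher bound (Theorem~3.3
in \cite{MRT}). If $\zeta_1,\dots,\zeta_n$ are i.i.d.\ and independent of the
signs, and the measurable functions $g_\theta$ take values in $[0,H]$ and
depend continuously on $\theta\in\Theta$, then with probability at least
$1-e^{-\delta}$,
\begin{equation}\label{eq:rademacher}
\sup_\theta\Big(\E g_\theta(\zeta_1)-\frac1n\sum_ig_\theta(\zeta_i)\Big)
\le\frac2n\,\E\sup_\theta\sum_i\epsilon_ig_\theta(\zeta_i)
+H\sqrt{\frac\delta{2n}}.
\end{equation}
For $\theta,\theta'\in\Theta$, write $\Delta_s:=\|\theta_s-\theta'_s\|$ for the
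Euclidean distance between their $s$-th blocks.

\begin{lem}[after Maurer \cite{Maurer}]\label{lem:contraction}
If $g_1,\dots,g_n:\Theta\to\R$ satisfy
$|g_i(\theta)-g_i(\theta')|\le\sum_sL_s\Delta_s$ with $L_s\ge0$, then
\[
\E\sup_\theta\sum_i\epsilon_ig_i(\theta)\le3\sqrt n\sum_s\sqrt{p_s}\,L_s .
\]
\end{lem}

\begin{proof}
Let $\gamma$ be a centered Gaussian vector with independent coordinates, of
standard deviation $3L_s$ in block $s$. By Cauchy--Schwarz and $18/\pi>5$,
\[
\E|\langle\gamma,\theta-\theta'\rangle|
=\Big(\frac{18}\pi\sum_sL_s^2\Delta_s^2\Big)^{1/2}
\ge g_i(\theta)-g_i(\theta').
\]
Hence, for every continuous $\Phi:\Theta\to\R$,
\begin{align*}
\E\sup_\theta\{\Phi(\theta)+\epsilon_ig_i(\theta)\}
&=\tfrac12\sup_{\theta,\theta'}
\{\Phi(\theta)+\Phi(\theta')+g_i(\theta)-g_i(\theta')\}\\
&\le\tfrac12\,\E\sup_{\theta,\theta'}
\{\Phi(\theta)+\Phi(\theta')+|\langle\gamma,\theta-\theta'\rangle|\}
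=\E\sup_\theta\{\Phi(\theta)+\langle\gamma,\theta\rangle\}.
\end{align*}
In the last step, the absolute value can be dropped by exchanging $\theta$ and
$\theta'$, and $-\gamma$ has the law of $\gamma$. Conditioning on the other
summands, we may thus replace the terms $\epsilon_ig_i(\theta)$ one at a time
by $\langle\gamma^i,\theta\rangle$, where the $\gamma^i$ are independent copies
of $\gamma$. Their sum has the law of $\sqrt n\,\gamma$, and
$\E\sup_\theta\langle\gamma,\theta\rangle=\sum_s\E\|\gamma_s\|
\le3\sum_s\sqrt{p_s}\,L_s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:variance}]
For $\theta\in\Theta$, consider the RNN
$f^\theta_t=w^\top h_t+c$, $h_t=\sigma(Vh_{t-1}+Ux_t+b)\in\R^k$, with
\[
(w,V,U,b,c)=\big(\kappa\wh R_o\theta_1,\ \kappa\wh R_h\theta_2,\
\wh R_i\theta_3,\ \wh R^b_{hi}\theta_4,\ \wh R^b_o\theta_5\big),
\]
where $\theta_2$ and $\theta_3$ are arranged as matrices. This class does not
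depend on the data, and it contains the $j$-th output of every $f^A$ in the
statement. Indeed, choose $k$ distinct indices that include those of all
nonzero columns of $A$. The other nodes of $f^A$ have zero outgoing weights and
can be deleted. What remains are submatrices of $\wh W^oA$, $\wh W^hA$,
$\wh W^i$, $\wh b^{hi}$ and $\wh b^o$, whose Frobenius norms obey the required
bounds.

Comparing $h_t$ with the zero sequence in Lemma~\ref{lem:stability} gives
$\|h_t\|\le\rho_\sigma\beta S_t$, so $|f^\theta_t|\le R_{\infty,t}$. The states
$h'_t$ of a second parameter $\theta'$ follow the recurrence with matrix $V$
and inputs $u'_t=(V'-V)h'_{t-1}+U'x_t+b'$. With $u_t=Ux_t+b$, we have
\[
\|u_t-u'_t\|\le a\beta S_{t-1}\Delta_2+\wh R_iR_x\Delta_3+\wh R^b_{hi}\Delta_4 .
\]
Lemma~\ref{lem:stability} and the identity
$\sum_{l=0}^{t-1}a^{l+1}S_{t-l-1}=S'_t$ now give
\[
|f^\theta_t-f^{\theta'}_t|
\le\|w-w'\|\,\|h'_t\|+\|w\|\,\|h_t-h'_t\|+|c-c'|
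\le\sum_sL_{s,t}\Delta_s,
\]
with $L_{s,t}$ as in \eqref{eq:table}. Thus
$g_\theta(X_T,Y_T):=\frac1T\sum_t\psi(y_{t,j},f^\theta_t)$ takes values in
$[0,\rho_\psi R_{\infty,T}+R_y]$. On each sample it satisfies the hypothesis of
Lemma~\ref{lem:contraction} with $L_s=\frac{\rho_\psi}T\sum_tL_{s,t}$.
Inserting that lemma into \eqref{eq:rademacher} finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:sampling}}\label{app:sampling}

The following lemma is the main point of the paper. The dimension does not
appear in it, and the degrees of freedom will enter simply as
$\|Q^{1/2}\|_F^2$.

\begin{lem}\label{lem:words}
Let $p\in[0,1]$, and let $B_1,\dots,B_k$ be independent random $m\times m$
matrices with $\|B_l\|\le1$ and $\E B_l^\top B_l\preceq(1-p)^2I$. Then every
fixed $M\in\R^{m\times m}$ satisfies
\[
\E\big\|e^{\sum_l(B_l-I)}M\big\|_F^2\le e^{-6pk/5}\,\|M\|_F^2 .
\]
\end{lem}

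\begin{proof}
Write $\|X\|_{L^2}:=(\E\|X\|_F^2)^{1/2}$, and let $\xi_1,\dots,\xi_k$ be
independent $\{0,1\}$-valued variables of mean $1-p$. Build a product
$B_{l_r}\cdots B_{l_1}M$ from right to left. When an index appears for the
first time, its factor is independent of the product so far, and so it
multiplies $\|\cdot\|_{L^2}$ by at most $1-p$. The other factors do not
increase this norm, because $\|B_l\|\le1$. Therefore
\[
\|B_{l_r}\cdots B_{l_1}M\|_{L^2}
\le(1-p)^{|\{l_1,\dots,l_r\}|}\,\|M\|_F
=\E[\xi_{l_r}\cdots\xi_{l_1}]\,\|M\|_F .
\]
Sum over $r\ge0$ and $(l_1,\dots,l_r)\in[k]^r$ with weights $e^{-k}/r!$. By the
triangle inequality,
\[
\big\|e^{\sum_l(B_l-I)}M\big\|_{L^2}
\le\E\big[e^{\sum_l(\xi_l-1)}\big]\,\|M\|_F
=\big(1-p(1-e^{-1})\big)^k\,\|M\|_F .
\]
Square this and use $1-x\le e^{-x}$ and $1-e^{-1}\ge3/5$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sampling}]
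Define
\[
D:=\lambda F^\top I_\tau^{-1}F
=\frac1k\sum_{l=1}^k\frac{e_{v_l}e_{v_l}^\top}{q_{v_l}},\qquad
G:=I-Q+Q^{1/2}DQ^{1/2}.
\]
Then $G\succeq I-Q\succ0$. Let $\mathcal E$ be the event $G\succeq I/4$.

\medskip
\textbf{(i) The event $\mathcal E$ fails with probability at most $\td/12$.}
If $N\le1/2$, then $G\succeq I-Q\succeq I/2$ always. Suppose that $N>1/2$, and
put $z_l:=Q^{1/2}e_{v_l}/\sqrt{q_{v_l}}$. We have $\|z_l\|^2=N$, and
$\E z_lz_l^\top=Q$ because $Q^{1/2}e_v=0$ whenever $q_v=0$. The matrix $G$ is
the average of the independent matrices $Z_l:=I-Q+z_lz_l^\top$, which satisfy
\[
0\preceq Z_l\preceq(N+1)I\preceq4NI,\qquad \E Z_l=I,\qquad
\E Z_l^2=I-Q^2+NQ\preceq\big(N+\tfrac9{16}\big)I .
\]
The last inequality holds because each eigenvalue $x\in[0,1]$ of $Q$ satisfies
\[
1-x^2-N(1-x)\le1-x^2-\tfrac12(1-x)=\tfrac9{16}-\big(x-\tfrac14\big)^2 .
\]
So the symmetric matrices $B_l:=I-Z_l/(2N)$ satisfy $\|B_l\|\le1$ and
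\[
\E B_l^2\preceq\Big(1-\frac1N+\frac{N+9/16}{4N^2}\Big)I
=\Big(1-\frac3{8N}\Big)^2I .
\]
Lemma~\ref{lem:words} with $p=3/(8N)$ and $M=Q^{1/2}$ gives
\[
\E\big\|e^{-kG/(2N)}Q^{1/2}\big\|_F^2\le Ne^{-9k/(20N)}.
\]
If $\mathcal E$ fails, then $G$ has a unit eigenvector $u$ with eigenvalue
$\mu<1/4$. From $G\succeq I-Q$ we get $u^\top Qu>3/4$, and hence
\[
\big\|e^{-kG/(2N)}Q^{1/2}\big\|_F^2\ge e^{-k\mu/N}\,u^\top Qu
\ge\tfrac34e^{-k/(4N)}.
\]
By Markov's inequality and \eqref{eq:width}, this has probability at most
$\frac43Ne^{-k/(5N)}\le\td/12$.

\medskip
\textbf{(ii) The reconstruction error.}
Multiplying $\wh A_J(F\wh\Sigma F^\top+I_\tau)=\wh\Sigma F^\top$ on the right
by $\lambda I_\tau^{-1}F$ gives $A(\wh\Sigma D+\lambda I)=\wh\Sigma D$. The
product $\wh\Sigma D$ of two positive semidefinite matrices has nonnegative
eigenvalues, so
\[
A=(\wh\Sigma D+\lambda I)^{-1}\wh\Sigma D=(QD+I-Q)^{-1}QD .
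\]
Since $(QD+I-Q)Q^{1/2}=Q^{1/2}G$, it follows that
\begin{equation}\label{eq:A}
A=Q^{1/2}G^{-1}Q^{1/2}D,\qquad (I-A)Q^{1/2}=Q^{1/2}G^{-1}(I-Q).
\end{equation}
Now use $\wh\Sigma=\lambda Q^{1/2}(I-Q)^{-1}Q^{1/2}$ and $I-Q\preceq G$. On
$\mathcal E$, we obtain
\[
(I-A)\wh\Sigma(I-A)^\top=\lambda Q^{1/2}G^{-1}(I-Q)G^{-1}Q^{1/2}
\preceq\lambda Q^{1/2}G^{-1}Q^{1/2}\preceq4\lambda I .
\]

\textbf{(iii) The norm of $A$.}
For $q_v>0$, the variable $kq_vD_{vv}$ is binomial with parameters $k$ and
$q_v$, so $\E D_{vv}^2\le1+1/(kq_v)$. As $k\le m$,
\[
\E\|Q^{1/2}D\|_F^2=\sum_{v:\,q_v>0}Nq_v\,\E D_{vv}^2
\le N+\frac{mN}k\le\frac{2mN}k .
\]
On $\mathcal E$, we also have $\frac Nk\|Q\|\,\|G^{-1}\|^2\le\frac32$. Indeed,
if $N\le1/2$, the left side is at most $\frac12\cdot\frac12\cdot4=1$. If
$N>1/2$, then \eqref{eq:width} gives $k/N\ge5\log16>13$, and the left side is
at most $16/13$. By \eqref{eq:A}, we conclude that
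$\E[\|A\|^2\mathbf 1_{\mathcal E}]\le3m$. So the probability that $\mathcal E$
holds and $\|A\|>\kappa$ is at most $3m/\kappa^2$. Together with (i) and (ii),
this proves the proposition.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

To state the exact form, put $\bar\kappa:=2\sqrt{m/(1-2\td)}$. Let $\bar a$,
$\bar K$, $\bar S_t$, $\bar S'_t$ and $\wh R_{\infty,t}$ be the values of the
quantities in \eqref{eq:constants} at $\kappa=\bar\kappa$, and let
\[
\wh M_t:=\bar K\Big(d_y\sqrt{\min\{k,d_y\}}\,\beta
+d_x\sqrt{\min\{k,d_x\}}\,\wh R_iR_x+\wh R^b_{hi}\Big)\bar S_t
+k^{3/2}\bar K\beta\bar S'_t+d_y\wh R^b_o .
\]
These are the constants $\wh R_{\infty,t}$ and $\wh M_t$ of Theorem~F.1 in
\cite{Furuya}. We have only rewritten the double sum appearing there as
$\bar a\sum_{l=1}^{t-1}\sum_{r=0}^{l-1}\bar a^{\,t-1-l+r}=\bar S'_t$.

\begin{thm}\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, the following hold.

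\textbf{(a)} For each $\kappa>0$, with probability at least
$(1-e^{-\delta})(1-\td/12-3m/\kappa^2)$,
\begin{equation}\label{eq:ours}
\Psi_j(f^\sharp_J)\le\wh\Psi_j(\wh f)+2\rho_\psi\wh R_oS_T\sqrt\lambda
+\frac1{\sqrt n}\bigg\{\frac{6\rho_\psi}T\sum_{t=1}^TC_t
+\sqrt{\frac\delta2}\,(\rho_\psi R_{\infty,T}+R_y)\bigg\}.
\end{equation}

\textbf{(b)} With probability greater than $(1-2e^{-\delta})\td$, and with
$\wh c=16$,
\begin{equation}\label{eq:theirs}
\begin{split}
\Psi_j(f^\sharp_J)\le\wh\Psi_j(\wh f)
&+2\sqrt3\,\rho_\psi\wh R_o
\big(1+T\max\{\bar a,\bar a^{T-1}\}\big)\sqrt\lambda\\
&+\frac1{\sqrt n}\bigg\{\frac{\wh c\,\rho_\psi\sqrt{m^\sharp}}T
\sum_{t=1}^T\wh M_t^{1/2}\wh R_{\infty,t}^{1/2}
+3\sqrt{2\delta}\,(\rho_\psi\wh R_{\infty,T}+R_y)\bigg\}.
\end{split}
\end{equation}
\end{thm}

Theorem~F.1 in \cite{Furuya} is statement (b) with the larger constant
$\wh c=192\sqrt5$.

\begin{proof}
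(a) The event of Proposition~\ref{prop:variance} depends only on the data, and
Proposition~\ref{prop:sampling} holds conditionally on the data. Both
conclusions therefore hold with at least the stated probability. By
Remark~\ref{rem:insert}, $f^\sharp_J=f^A$, where $A=\wh A_JF$ has at most $k$
nonzero columns. The Lipschitz property of $\psi$ and Cauchy--Schwarz give
\[
\wh\Psi_j(f^A)-\wh\Psi_j(\wh f)\le\rho_\psi\|\wh f-f^A\|_{n,T}.
\]
Adding the bounds of Propositions~\ref{prop:bias} and~\ref{prop:variance}
yields \eqref{eq:ours}.

(b) Take $\kappa^2=3m/(1-2\td)$ in (a). The probability is then at least
$(1-e^{-\delta})\frac{23}{12}\td>(1-2e^{-\delta})\td$, and
$\frac87\kappa\le\bar\kappa$. In particular,
$S_T\le1+T\max\{\bar a,\bar a^{T-1}\}$ and
$R_{\infty,T}\le\wh R_{\infty,T}$. Comparing \eqref{eq:table} with $\wh M_t$
term by term gives $\sum_sp_sL_{s,t}\le k\wh M_t$. Since
$l+2\le7(1+l/7)\le7(8/7)^l$, we also have
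\[
\sum_sL_{s,t}=K\beta\sum_{l=0}^{t-1}(l+2)a^l+\wh R^b_o\le7\wh R_{\infty,t}.
\]
By Cauchy--Schwarz, $C_t^2\le7k\wh M_t\wh R_{\infty,t}$. As $6\sqrt7<16$, the
inequality \eqref{eq:ours} implies \eqref{eq:theirs}.
\end{proof}

For the value of $\kappa$ used in (b), the quantities $S_T$, $R_{\infty,T}$ and
$L_{s,t}$ do not depend on $\lambda$, $k$ or $n$, and
$C_t\le k\sqrt{d_x}\sum_sL_{s,t}$. Hence \eqref{eq:ours} also proves
Theorem~\ref{thm:main}.

\section{Remarks for Theorems \ref{thm:main} and \ref{thm:exact}}
\label{app:remarks}

\begin{rem}
The probability $(1-2e^{-\delta})\td$ in \cite{Furuya} is always below $1/2$.
Taking $\kappa^2=4m/\td$ in Theorem~\ref{thm:exact}(a) shows that
Theorem~\ref{thm:main} also holds, with another constant, with probability at
least $(1-e^{-\delta})(1-\td)$.
\end{rem}

\begin{rem}
As in the proof in \cite{Furuya}, the coordinate $j$ is fixed in advance, and
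$\lambda$ is chosen before $J$, whose law depends on it. The event of
Proposition~\ref{prop:variance} is the same for all $\lambda$. To cover all $j$
on one event, replace $\delta$ by $\delta+\log d_y$ in the error bounds and
take a union bound in that proposition.
\end{rem}

\begin{rem}
The proof in \cite{Furuya} uses inequalities such as
$\|F\wh W^i\|_F\le\|\wh W^i\|_F$, which can fail when a node is drawn more than
once. Passing to $A=\wh A_JF$ merges the copies of each node without changing
the function computed, so the argument above covers such draws as well.
\end{rem}

\end{document}
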